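# A TIGHT ITERATION BOUND FOR FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHODS WITH $K$ BARRIER UPDATE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible interior-point method published by Roos in 2015 always uses the barrier update parameter $\theta=1/(8n)$ and needs $O(n)$ iterations per digit of accuracy. We determine how much is gained if each iteration may select $\theta$ from a list of $K$ values in $(0,\frac12]$. The best worst-case number of iterations per digit is of order $n^{p_K}$, where $p_K=2^{K-1}/(2^K-1)$. Thus two values give $n^{2/3}$, three give $n^{4/7}$, and $\log_2\log_2 n+O(1)$ values are necessary and sufficient for the order $\sqrt n$. The lower bound is proved for large $n$ and for up to a constant times $\sqrt n$ digits. It holds for every selection rule, and the iterates need only be positive. The examples have a single equality constraint.

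**Keywords:** linear optimization, infeasible interior-point method, full-Newton step, barrier update parameter, lower bound

**1. Introduction.** An infeasible interior-point method (IIPM) for linear optimization (LO) passes through a sequence of perturbed problems, removing a fraction $\theta$ of the perturbation in each iteration. Roos [11] showed that this can be done with full Newton steps. In [12] he dispensed with the centering steps of [11], which leaves $\theta$ as the only control. He proved that $\theta=1/(8n)$ is safe, and remarked that larger values usually work on particular problems.

There are many variants, e.g., [4, 6, 8]. The iteration bounds for full-Newton step IIPMs that we know of are all at least linear in $n$; see [7] for a recent account. The order $\sqrt n$ is attained by the self-dual embedding [16], and is reported for an arc-search method in [15]. The closest negative result is that of Gu and Roos [5]. They showed that a condition number in the analysis of [11] can have the order of its upper bound. This concerns one estimate, and does not count the steps of an actual run.

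Roos's remark suggests trying a larger value of $\theta$ first and falling back on $1/(8n)$ when the result is not well centered. We find the limits of this idea for any number $K$ of values. They are given by the exponent
$$p_K:=\frac{2^{K-1}}{2^K-1},\qquad\text{which satisfies}\qquad p_K\,(2-2^{1-K})=1 .$$
Theorem 3.3 shows that every list of $K$ values in $(0,\frac12]$ needs $\Omega(n^{p_K}\log(1/\varepsilon))$ iterations on some problem, if $n$ is large and $\log(1/\varepsilon)$ is at most a constant times $\sqrt n$. Up to a factor $K$, this remains true if the list is chosen after the problem is known and $\varepsilon\le16^{-K}$. Theorem 4.4 gives a list that attains the bound. For $K=2$ the larger value should be of order $n^{-2/3}$. The more obvious choice $1/(8\sqrt n)$ gains only a constant factor at best.

The lower bounds for feasible methods in [1, 2, 14] confine the iterates to a neighborhood of the central path. Our argument needs no neighborhood, because positivity after a full Newton step already restricts the iterates enough (Lemma 3.1). Three ideas come from elsewhere. Repeated constraints are used to push the central path against the boundary in [2]. Counting steps by a quantity accumulated along the path goes back to [13]. The recursion behind $p_K$ also occurs for batched bandit problems [3, 10].

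We consider the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ has $n\ge2$ columns and full row rank. As in [12], we assume that some optimal triple $(x^*,y^*,s^*)$ satisfies
$$\|x^*+s^*\|_\infty\le\zeta. \tag{1.1}$$
The all-one vector is $e$, and products and quotients of vectors are componentwise.

Section 2 describes the methods under consideration. Section 3 constructs the examples and proves the lower bound, using a geometric estimate from Appendix A. Section 4 proves the upper bound, and Section 5 discusses what remains open.

**2. Full-Newton step IIPMs with several update parameters.**

**2.1. The perturbed problems.** The starting point is $(x,y,s)=\zeta(e,0,e)$, with residuals $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. For $0<\nu\le1$ the perturbed problems have the constraints
$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x\ge 0,\quad s\ge0. \tag{2.1}$$
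We put $\mu=\nu\zeta^2$. System (2.1) has a unique solution with $xs=\mu e$ [9, 12], whose parts we denote by $x(\nu)$ and $s(\nu)$. Proximity is measured by $\delta=\frac12\|v-v^{-1}\|$, where $v=\sqrt{xs/\mu}$. Dividing $b$ and $c$ by $\zeta$ only rescales the iterates, so in all proofs we take $\zeta=1$ and $\mu=\nu$.

**2.2. Steps and runs.** A step with parameter $\theta$ and target $\hat\mu$ adds to $(x,y,s)$ the solution of
$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\hat\mu e-xs, \tag{2.2}$$
and sets $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. A superscript $+$ always refers to the new iterate.

A *run* is a finite sequence of steps from the starting point such that

- each step has $0\le\theta\le\frac12$ and $\mu^+\le\hat\mu\le\mu$;
- each iterate has $x>0$ and $s>0$;
- the last iterate has $n\mu<\varepsilon$.

The *length* of a run is the number of steps with $\theta>0$. So centering steps are free, and both the step of [12] ($\hat\mu=\mu$) and that of [4] ($\hat\mu=\mu^+$) are allowed. The parameters may be chosen with complete knowledge of the problem.

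**2.3. The algorithm.** For the upper bound we take $\hat\mu=\mu$. We call $\theta$ *acceptable* at an iterate if the step gives $x^+>0$, $s^+>0$ and $\delta^+\le\frac15$. The algorithm is shown in Figure 2.1. The direction is affine in $\theta$, so one factorization and two right-hand sides serve all $K$ trials.

> **Input:** accuracy $\varepsilon>0$; a list $\frac1{8\sqrt n}\ge\theta_1\ge\dots\ge\theta_K=\frac1{8n}$.
> $(x,y,s):=\zeta(e,0,e)$; $\ \mu:=\zeta^2$; $\ \nu:=1$;
> **while** $\max(n\mu,\|b-Ax\|,\|c-A^Ty-s\|)\ge\varepsilon$ **do**
> $\qquad$ take the step with parameter $\theta_j$, where $j$ is the least index such that $\theta_j$ is acceptable.

FIG. 2.1. *The algorithm. For $K=1$ it is the method of [12].*

We need the following facts. Let $\mathcal L$ be the null space of $A\,\mathrm{diag}(x/v)$, and let $q$ be the common point of $v\Delta x/x+\mathcal L$ and $v\Delta s/s+\mathcal L^\perp$. Put $\xi(t)=(\theta+t)^2/((1-\theta)(1+t))$.

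LEMMA 2.1 ([12, Lemmas 2.2, 3.3, 3.4, 3.6 and Section 3.5]). *Let $(x,y,s)$ be a strictly feasible solution of (2.1) with $\delta\le\frac15$, and let $\hat\mu=\mu$.*

(i) *One has $0.81\le v_i\le1.22$ for all $i$.*

(ii) *If $\|q\|^2+(\|q\|+\frac25)^2\le2\omega$ for some $\omega<1$, then $x^+,s^+>0$ and*
$$4(\delta^+)^2\le(n-1)\xi(0)+\max(\xi(\omega),\xi(-\omega)).$$

(iii) *The value $\theta=1/(8n)$ is acceptable.*

By (iii) the algorithm is well defined.

**3. Analysis of the lower bound.** In our examples the dual iterate is pressed against the minimum of a family of affine functions of $\nu$. We show that no step can pass more than two corners of this minimum. A block of closely spaced corners then forces small values of $\theta$.

**3.1. The examples.** Let $\Lambda=10^6$. An example is determined by integers $r_1,\dots,r_P$ with
$$10\le r_m\le\sqrt{n/\Lambda},\qquad P\le\sqrt{n/\Lambda}. \tag{3.1}$$
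Put $t_m=16^{-m}/n$ and $\Delta_m=\Lambda r_mt_m/n$. *Block* $m$ consists of the $r_m$ *corners*
$$t_m+j\Delta_m\in(t_m,2t_m],\qquad j=1,\dots,r_m,$$
each with *weight* $4^m/r_m$. Let $z_1>\dots>z_R$ be all corners and $\gamma_1,\dots,\gamma_R$ their weights. Then $R\le n/\Lambda$, and $N:=n-R-1\ge0.99n$. Define
$$\ell_i(\nu)=\nu\sum_{l\le i}\gamma_l+\sum_{l>i}\gamma_lz_l,\qquad \alpha_i=\ell_i(1)\quad(0\le i\le R),\qquad \alpha_*=N\Big/\sum_{i=0}^R\frac1{\alpha_i}.$$
The problem has $b=0$ and
$$A=\Big(-\frac1{\alpha_0},\dots,-\frac1{\alpha_R},\ \frac1{\alpha_*},\dots,\frac1{\alpha_*}\Big),\qquad c^T=\Big(\frac{\ell_0(0)}{\alpha_0},\dots,\frac{\ell_R(0)}{\alpha_R},\ 0,\dots,0\Big),$$
where the last entry is repeated $N$ times in both vectors. Since $0\le c\le e$, the optimal triple $(0,0,c)$ satisfies (1.1) with $\zeta=1$. Note that $Ae=0$, so $r_b^0=0$.

**3.2. The iterates on an example.** For $0\le i\le R$ we replace $(x_i,s_i)$ by $(x_i/\alpha_i,\alpha_is_i)$, keeping the same names. The last $N$ pairs remain equal to each other during a run. After the same rescaling with $\alpha_*$, we call their common value $(\eta,\lambda)$. Sums over $i$ now extend over $0,\dots,R$.

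The equations in (2.1) become
$$s_i=W_i(\nu)-\lambda,\quad\text{where } W_i(\nu)=\alpha_*\nu+\ell_i(\nu),\qquad\text{and}\qquad\sum_ix_i=N\eta. \tag{3.2}$$
With $\rho=\lambda^+/\lambda$, the last equation in (2.2) reads
$$x_i^+=\frac{\hat\mu}{s_i}+x_i\Big(1-\frac{s_i^+}{s_i}\Big),\qquad \eta^+=\frac{\hat\mu}{\lambda}+\eta(1-\rho). \tag{3.3}$$

Let $a$ be the number of corners larger than $\nu$, and put
$$W=\min_iW_i(\nu)=\alpha_*\nu+\sum_l\gamma_l\min(\nu,z_l),\qquad w=\frac Wn,\qquad g=W-\lambda,\qquad h_i=W_i(\nu)-W.$$
Then $s_i=g+h_i$ and $h_a=0$, so $g=s_a>0$. Moreover,
$$h_i=\sum_{l=i+1}^a\gamma_l(z_l-\nu)\quad(i\le a),\qquad h_i=\sum_{l=a+1}^i\gamma_l(\nu-z_l)\quad(i\ge a). \tag{3.4}$$
The function $W$ is nondecreasing in $\nu$, and $W/\nu$ is nonincreasing. From this and (3.4), every step satisfies
$$(1-\theta)w\le w^+\le w,\qquad h_i^+\ge h_i+h_a^+\quad(i\le a),\qquad \frac{h_i^+}{\nu^+}\le\frac{h_i}{\nu}\quad(i>a^+). \tag{3.5}$$

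Lemma A.1 in the Appendix gives
$$h_i\ge\frac{\Lambda w}{16}\quad\text{if } |i-a|\ge2,\qquad\qquad\sum_{|i-a|\ge2}\frac1{h_i}\le\frac{60}{\Lambda w}. \tag{3.6}$$
Each of the at most three remaining indices has $s_i\ge g$. Hence
$$g>20w\quad\Longrightarrow\quad\sum_i\frac1{s_i}<\frac{0.16}{w}. \tag{3.7}$$

**3.3. Upper bound for the size of a step.** Put $u=\eta\lambda/\nu$.

LEMMA 3.1. *Every step of a run satisfies $a^+\le a+2$, and every iterate satisfies*

(a) $x_ih_i\le2\nu$ *for all* $i>a$;

(b) $g\le160w$;

(c) $0.4\le u\le5$;

(d) $\sum_{i\le a-4}x_i\le\nu/(10w)$.

*Proof.* At the start $a=0$, $u=1$ and $x_is_i=1$, which gives (a), (c) and (d). Also $\sum_i1/s_i=N/\lambda\ge0.99/w$, so (b) follows from (3.7).

Now assume (a)–(d) and consider a step. We use throughout that $\nu/2\le\nu^+\le\hat\mu\le\nu$ and $w/2\le w^+\le w$. By (b), $0.999W\le\lambda\le W$. So (3.2) and (c) give
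$$0.39\,\frac\nu w\le\sum_ix_i\le6\,\frac\nu w. \tag{3.8}$$

*The number of corners passed.* By (a) and (3.6), the indices $i\ge a+2$ contribute at most $0.001\nu/w$ to this sum. In view of (d), some $j$ with $a-3\le j\le a+1$ therefore has $x_j\ge\nu/(20w)$. Since $x_j^+>0$, equation (3.3) yields
$$s_j^+<s_j+\hat\mu/x_j\le s_j+20w .$$
If $j\le a$, then (3.5) gives $g^++h_a^+\le g+20w$. If $j=a+1$, then $h_j\le40w$ by (a), so $g^++h_{a+1}^+\le g+60w$. In both cases
$$g^++\min(h_a^+,h_{a+1}^+)\le g+60w\le220w. \tag{3.9}$$
If $a^+\ge a+3$, then (3.6) shows that the minimum is at least $\Lambda w/32$, contradicting (3.9). Hence $a^+\le a+2$.

*Property* (a). Let $i>a^+$. We may assume $h_i^+>0$, and then $\nu/h_i\le\nu^+/h_i^+$ by (3.5). If $s_i^+\ge s_i$, then (3.3) gives $x_i^+\le\nu/s_i\le\nu^+/h_i^+$. Otherwise (3.3) expresses $x_i^+$ as a convex combination of $x_i$ and $\hat\mu/s_i^+$. Both are at most $2\nu^+/h_i^+$.

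*Property* (b). If $g\le20w$, then the first inequality in (3.9) gives $g^+\le80w\le160w^+$.

If $g>20w$, we show that $g^+/W^+\le g/W$. Suppose not. Then $\lambda^+/W^+<\lambda/W$, so $\rho<W^+/W\le1$ and $g^+>\rho g$. Summing (3.3) over $i$, and using (3.2) before and after the step, we get
$$\sum_i\frac{x_i(s_i^+-\rho s_i)}{s_i}=\hat\mu\Big(\sum_i\frac1{s_i}-\frac N\lambda\Big).$$
For $i\le a$ we have $s_i^+-\rho s_i\ge0$, by (3.5). For $i>a$ we have $x_i(s_i^+-\rho s_i)\ge-x_ih_i\ge-4\hat\mu$, by (a). It follows that
$$\sum_i\frac1{s_i}\ge \frac N{5\lambda}\ge\frac{0.198}w,$$
contradicting (3.7).

*Property* (c). Since (b) holds at both iterates, $0.999(1-\theta)\le\rho\le1.002$. By (3.3),
$$u^+=\frac{\rho}{1-\theta}\Big(\frac{\hat\mu}\nu+u(1-\rho)\Big).$$
This is at least $0.999(0.5-0.01)>0.4$, and at most $2(\rho+u/4)<5$.

*Property* (d). If $i\le a^+-4$, then $i\le a-2$. By (3.5), $s_i^+\ge h_i=s_i-g$, so (3.3) gives $x_i^+\le(\nu+gx_i)/h_i$. Using (b), (3.6) and (3.8), we obtain
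$$\sum_{i\le a^+-4}x_i^+\le\frac{60+160\cdot16\cdot6}{\Lambda}\,\frac\nu w\le0.016\,\frac\nu w\le\frac{\nu^+}{10w^+}.\qquad\square$$

LEMMA 3.2. *Let $\varepsilon\le16^{-P}$. In every run there are disjoint sets of steps $S_1,\dots,S_P$ such that*
$$\theta\le\frac{3\Lambda r_m}{n}\ \text{ for each step in }S_m,\qquad\qquad\sum_{S_m}\theta\ge\frac{\Lambda r_m^2}{4n}.$$

*Proof.* The run ends with $\nu<t_P$, so it passes all corners. By Lemma 3.1, each step has at most two corners in $(\nu^+,\nu]$.

Write $r=r_m$, and let $\bar z_1>\dots>\bar z_r$ be the corners of block $m$. Let $S_m$ consist of the steps that start with $\bar z_{r-2}\le\nu<\bar z_1$. Each such step has $\nu-\nu^+<3\Delta_m$ and $\nu>t_m$, which gives the first inequality.

The first iterate below $\bar z_1$ has $\nu\ge\bar z_3$. So the steps in $S_m$ together reduce $\nu$ by at least $(r-5)\Delta_m\ge r\Delta_m/2$. Each of them reduces it by $\theta\nu\le2t_m\theta$, which gives the second inequality. $\square$

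**3.4. Values for the block sizes.** Let $n\ge196\Lambda$, and put
$$T=\Big(\frac n{196\Lambda}\Big)^{p_K}\ge1,\qquad n_j=\Big\lceil13\,T^{1-2^{j-K}}\Big\rceil\quad(1\le j\le K).$$
The $n_j$ are nonincreasing, and $13\le n_j\le14\,T^{1-2^{j-K}}$. Hence
$$n_j^2\ge12\,T\,n_{j+1}\quad(j<K),\qquad n_1\le\frac n{14\Lambda T},\qquad n_1\le14T. \tag{3.10}$$
The last two inequalities give $n_1^2\le n/\Lambda$, so each $n_j$ may be used as a block size in (3.1).

Let $\beta_j=3\Lambda n_j/n$ and $\sigma_j=\Lambda n_j^2/(4n)$ be the two bounds of Lemma 3.2 for a block of size $n_j$. By (3.10), $\beta_1\le1/T$ and $\beta_{j+1}\le\sigma_j/T$. Therefore the $K+1$ intervals
$$J_0=(\beta_1,\infty),\qquad J_j=(\sigma_j/T,\ \beta_j]\quad(1\le j\le K)$$
are pairwise disjoint. A set of at most $K$ numbers must miss one of them.

**3.5. Lower bound for the number of iterations.**

THEOREM 3.3. *There is an absolute constant $c_0>0$ with the following property. Let $n\ge196\cdot10^6$, $K\ge1$ and $16^{-\sqrt n/1000}\le\varepsilon\le\frac1{16}$. Each problem below has $n$ variables and one equality constraint, and satisfies (1.1) with $\zeta=1$.*

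(i) *For every set $\Theta\subset(0,\frac12]$ with at most $K$ elements, there is a problem on which every run with parameters in $\Theta\cup\{0\}$ has length at least $c_0\,n^{p_K}\log(1/\varepsilon)$.*

(ii) *If $\varepsilon\le16^{-K}$, there is a single problem on which every run with at most $K$ different positive parameters has length at least $(c_0/K)\,n^{p_K}\log(1/\varepsilon)$.*

(iii) *There is a problem on which every run has length at least $c_0\sqrt n\,\log(1/\varepsilon)$.*

*Proof.* Take $P=\lfloor\log_{16}(1/\varepsilon)\rfloor$. Then (3.1) holds for $P$, and $P\ge\frac16\log(1/\varepsilon)$. Also $T\ge n^{p_K}/(196\Lambda)$.

Suppose that the parameters of a run miss $J_0$. Since $1-\theta\ge4^{-\theta}$ on $[0,\frac12]$ and the run ends with $\nu<16^{-P}$, the parameters sum to at least $2P$. Each is at most $1/T$, so the length is at least $2PT$.

Suppose instead that they miss $J_j$, with $j\ge1$, and let $r_m=n_j$. By Lemma 3.2 the parameters in $S_m$ are at most $\beta_j$, and hence at most $\sigma_j/T$. Their sum is at least $\sigma_j$. So at least $T$ of them are positive.

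For (i), choose $j$ such that $\Theta$ misses $J_j$, and give all blocks the size $n_{\max(j,1)}$. The length is then at least $PT$.

For (ii), let the block sizes cycle through $n_1,\dots,n_K$. Since $P\ge K$, each of the $K$ sizes is used at least $P/(2K)$ times. Whichever interval a run misses, its length is at least $PT/(2K)$.

For (iii), give all blocks the size $r=\lfloor\sqrt{n/\Lambda}\rfloor$. By Lemma 3.2, each $S_m$ contains at least $r/12$ steps with $\theta>0$. $\square$

**4. Analysis of the algorithm.** We show that each rejection of a value $\theta$ is paid for by a decrease of order $1/\theta$ in a potential defined on the centers.

**4.1. A potential function.** Define
$$\Phi(\nu)=\frac{(x^*)^Ts(\nu)+(s^*)^Tx(\nu)}{\nu},\qquad\Psi(\nu)=\Phi(\nu)+n\log\nu .$$
Then $\Psi(\nu)\ge n\log\nu$, and $\Psi(1)\le n$ by (1.1). For $0<\theta<1$ and $\nu^+=(1-\theta)\nu$, put
$$X=\frac{x(\nu^+)}{x(\nu)},\qquad S=\frac{s(\nu^+)}{s(\nu)},\qquad F=\theta\,\big(\Psi(\nu)-\Psi(\nu^+)\big).$$

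LEMMA 4.1. *One has $F\ge0$, so $\Psi$ is nondecreasing. If $\theta\le\frac25$, then*
$$\|X-e\|^2+\|S-e\|^2\le F^2+2F.$$

*Proof.* By (2.1), the vector $x(\nu^+)-(1-\theta)x(\nu)-\theta x^*$ lies in the null space of $A$, and $s(\nu^+)-(1-\theta)s(\nu)-\theta s^*$ lies in its row space. Their inner product vanishes. Using $(x^*)^Ts^*=0$ and $XS=(1-\theta)e$, this becomes
$$\sum_{i=1}^n(X_i+S_i-2+\theta)=\theta\big(\Phi(\nu)-\Phi(\nu^+)\big).$$
Let $f_i=X_i+S_i-2+\theta+\theta^2$. Since $X_i+S_i\ge2\sqrt{1-\theta}$, we have $f_i\ge\theta^2-(1-\sqrt{1-\theta})^2\ge0$. Since $\theta\le-\log(1-\theta)$, we have $\sum_if_i\le F$. Finally, for $\theta\le\frac25$,
$$(X_i-1)^2+(S_i-1)^2=(f_i-\theta-\theta^2)^2+2f_i-2\theta^2\le f_i^2+2f_i .$$
Summation completes the proof. $\square$

**4.2. The cost of a rejection.**

LEMMA 4.2. *If $\delta\le\frac15$ and a positive $\theta\le1/(8\sqrt n)$ is not acceptable, then*
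$$\Psi(\nu)-\Psi((1-\theta)\nu)>\frac1{40\,\theta}.$$

*Proof.* Put $\pi=v\,x(\nu)/x$, so that $v\,s(\nu)/s=\pi^{-1}$. The relation $(x-x(\nu))^T(s-s(\nu))=0$ can be written as
$$\sum_iv_i(\pi_i+\pi_i^{-1}-2)=\|e-v\|^2 .$$
By Lemma 2.1(i), $|1-v_i|\le0.55\,|v_i-v_i^{-1}|$, so $\|e-v\|\le0.22$. Hence $\pi_i+\pi_i^{-1}-2\le0.06$, which implies $\pi_i^{\pm2}\le1.64$.

The differences $x(\nu^+)-x(\nu)$ and $s(\nu^+)-s(\nu)$ satisfy the first two equations of (2.2). Therefore $q-\pi(X-e)\in\mathcal L$ and $q-\pi^{-1}(S-e)\in\mathcal L^\perp$. Projecting onto $\mathcal L^\perp$ and $\mathcal L$, respectively, and using Lemma 4.1, we get
$$\|q\|^2\le\|\pi(X-e)\|^2+\|\pi^{-1}(S-e)\|^2\le1.64\,(F^2+2F).$$
Suppose that $F\le1/40$. Then $\|q\|\le0.3$, and Lemma 2.1(ii) applies with $\omega=0.29$. Since $\theta\le0.09$ and $n\theta^2\le1/64$, we have $(n-1)\xi(0)\le0.018$ and $\xi(\pm0.29)\le0.124$. So $4(\delta^+)^2<0.16$, and $\theta$ is acceptable. $\square$

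**4.3. Values for the list and complexity analysis.** Let
$$L=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}.$$
We assume $L\ge0$, since otherwise no iteration is made.

LEMMA 4.3. *The number of iterations of the algorithm is at most*
$$1+\frac L{\theta_1}+120\,n\,(L+2)\sum_{j:\ \theta_j>\theta_K}\frac{\theta_j^2}{\theta_{j+1}}. \tag{4.1}$$

*Proof.* Every iteration starts with $\nu\ge e^{-L}$. So at most $1+L/\theta_1$ iterations use the index $1$.

In an iteration that uses the index $j+1$, the value $\theta_j$ was rejected, which requires $\theta_j>\theta_K$. We divide these iterations into groups. The earliest one not yet grouped, starting at $\nu$ say, forms a group with all those that start in $((1-\theta_j)\nu,\nu]$. A group has at most $1+1.1\,\theta_j/\theta_{j+1}\le3\theta_j/\theta_{j+1}$ members.

The intervals of the groups are disjoint and lie in $[e^{-L-1},1]$. On this range $\Psi$ is monotone and varies by at most $n(L+2)$. By Lemma 4.2 it varies by more than $1/(40\theta_j)$ on each interval. So there are at most $40\,\theta_j\,n(L+2)$ groups. $\square$

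We now take $T=n^{p_K}$ and
$$\theta_j=\frac1{8n}\max\Big\{1,\ 2^{-j}\,T^{1-2^{j-K}}\Big\},\qquad1\le j\le K. \tag{4.2}$$
This list is nonincreasing and ends with $1/(8n)$. Its first element is $\max\{1/(8n),1/(16T)\}\le1/(8\sqrt n)$. Whenever $\theta_j>\theta_K$, we have $n\theta_j^2/\theta_{j+1}\le2^{-j}T/4$. Hence (4.1) is at most $1+16TL+30T(L+2)$, and we arrive at the following result.

THEOREM 4.4. *Let $n\ge2$ and $K\ge1$, and assume (1.1). With the list (4.2) the algorithm stops after at most*
$$46\,n^{p_K}(L+2)$$
*iterations. At termination both residuals have norm less than $\varepsilon$, and $x^Ts<\frac32\varepsilon$.*

The bound on $x^Ts$ follows from Lemma 2.1(i). On the examples of Section 3 we have $L=\log(n/\varepsilon)$. So for $\varepsilon\le1/n$, within the range of Theorem 3.3, the bounds in Theorems 3.3(i) and 4.4 differ by a constant factor independent of $n$, $K$ and $\varepsilon$. Since
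$$n^{p_K}=\sqrt n\cdot n^{1/(2^{K+1}-2)},$$
a list of $K$ values can achieve $O(\sqrt n)$ iterations per digit exactly when $K\ge\log_2\log_2n-O(1)$. By Theorem 3.3(iii), further values bring no improvement in order.

The individual terms in (4.1) are also attained. Suppose that $\theta_j>\theta_{j+1}$ and $\theta_j\ge33\Lambda/n$, and give all blocks the size $\lceil n\theta_j/(3\Lambda)\rceil-1$. By Lemma 3.2, the parameters used in $S_m$ are less than $\theta_j$, hence at most $\theta_{j+1}$. So each block costs at least $n\theta_j^2/(64\Lambda\theta_{j+1})$ iterations. In particular, for large $n$ the list $\{1/(8\sqrt n),\,1/(8n)\}$ needs $\Omega(n)$ iterations per digit on some problems.

**5. Concluding remarks.** One extra value of $\theta$ lowers the iteration bound of [12] from order $n$ to order $n^{2/3}$, and the exponent is now known for every number of values. Neither additional centering steps nor a more tolerant acceptance test can lower these exponents, since the lower bound allows both.

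The constants in Section 3 were chosen for ease of verification and have no practical meaning. Our proof of the lower bound does not cover steps with $\theta>\frac12$, targets outside $[\mu^+,\mu]$, or more than a constant times $\sqrt n$ digits. We also do not know whether the factor $1/K$ in Theorem 3.3(ii) can be removed.

**Appendix A. Separation of the functions $W_i$.** We use the notation of Sections 3.1 and 3.2.

LEMMA A.1. *Let $0<\nu\le1$ and $k=|i-a|\ge2$. Then*
$$h_i\ge w\,\min\Big\{\frac{\Lambda(k-1)^2}{16},\ \frac{7n}8\Big\}.$$
*Consequently (3.6) holds.*

*Proof.* Put $U_m=4^mt_m=4^{-m}/n$. We have $\alpha_*\le N\alpha_0\le n\sum_m2U_m\le1$. So for $\nu\le2t_m$,
$$W\le2t_m\Big(1+\sum_{1\le m'<m}4^{m'}\Big)+\sum_{m'\ge m}2U_{m'}\le\Big(\frac23+\frac83\Big)U_m\le4U_m. \tag{A.1}$$

First let $i<a$, and let $m$ be the block of $z_a$. Then (A.1) applies. The sum (3.4) for $h_i$ involves $k$ corners. Suppose that $k_1\ge1$ of them lie in block $m$ and $k_2$ in block $m-1$. The former contribute at least
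$$\frac{4^m}{r_m}\,\Delta_m\,\frac{k_1(k_1-1)}2=\frac{\Lambda U_m}{2n}\,k_1(k_1-1).$$
Each of the latter is at distance at least $14t_m$ from $\nu$. So it contributes at least $\frac72U_m/r$, where $r$ is the size of its block.

If $k_1+k_2<k$, then $k_2=r$, and $h_i\ge\frac72U_m\ge\frac78W$. Otherwise $k_1+k_2=k$. When $k_2>0$ we have $k_2/r\ge k_2^2/r^2\ge\Lambda k_2^2/n$ by (3.1). Hence
$$h_i\ge\frac{\Lambda U_m}{2n}\big((k_1-1)^2+k_2^2\big)\ge\frac{\Lambda U_m}{4n}(k-1)^2\ge\frac{\Lambda w}{16}(k-1)^2 .$$

Next let $i>a$. For $\nu\ge z_{a+1}$ the quotient $h_i/\nu$ is nondecreasing and $W/\nu$ is nonincreasing. It therefore suffices to bound $h_i/W$ at $\nu=z_{a+1}$. Let $m$ be the block of this corner. A corner of block $m+1$ is at distance at least $\frac78t_m$, so it again contributes at least $\frac72U_m/r$. The preceding argument now applies with block $m+1$ in place of block $m-1$.

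The first inequality in (3.6) follows because $n\ge\Lambda$. For the second, each value of $k$ occurs at most twice, and there are at most $R\le n/\Lambda$ indices $i\ne a$. Thus
$$\sum_{|i-a|\ge2}\frac w{h_i}\le\frac{32}\Lambda\sum_{j\ge1}\frac1{j^2}+\frac{8R}{7n}\le\frac{60}\Lambda.\qquad\square$$
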